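# A Short Proof of the Finite Dominating Set Theorem for Two-Facility Trip Covering on Tree Networks and Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** Two facilities are to be placed on a high-speed tree with straight edges so as to maximize the covered traffic among $N$ origin-destination pairs. Traffic is nonnegative, and each acceptance level is below the Euclidean length of its trip. Körner, Mesa, Perea, Schöbel and Scholz characterized optimal solutions through intersections of convex covering sets and derived a finite dominating set. We obtain both results from one elementary planar lemma, without path convexity or Bézout's theorem. For each pair of edges, at most $2N^2+1$ candidates suffice, with no general position assumption. This gives their $O(M^2N^3)$ running time on a tree with $M$ edges, when algebraic operations of bounded degree have unit cost. We work with the boundaries of the covering sets, as their tree theorem does. An example shows that level curves cannot replace boundaries, and that their original candidate set can be infinite.

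**Keywords** Location · Covering Problem · Finite Dominating Set · Convexity

## 1 Introduction

A continuous covering problem is often solved by finding a *finite dominating set*, that is, a finite set of locations that contains an optimal one. The classical example is covering points by a disc, where the candidates are intersections of circles [2]. In trip covering problems [5], the demand consists of origin-destination pairs (O/D pairs) rather than points.

Körner, Mesa, Perea, Schöbel and Scholz [4] studied a version in which travelers cross the plane to a station, ride a fast network, and continue from a second station. Their main result concerns two stations on a segment or on two edges of a tree. It says that an optimum lies on the boundaries of two covering sets, or a whole covering set is optimal, or every location is optimal (Theorems 2 and 3 of [4]). From this they derive a finite dominating set (Corollaries 3 and 6) and an algorithm.

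Their argument treats segments and trees separately. It uses an ordering theorem for entry and exit points, path convexity on trees [3], a disjointness lemma, and Bézout's theorem. López-de-los-Mozos, Mesa and Schöbel [6,7] passed to general networks. The proof in [6] subdivides the edges, classifies the resulting subproblems, and again collects all intersections of level curves.

We keep the starting point of [4], which is to intersect the convex sets containing an optimal solution. We then look at the *lexicographically smallest point* of that intersection. Two sets already determine this point, so one candidate per pair of sets is enough. The number of times two curves meet becomes irrelevant, and one proof serves for segments and trees.

The lexicographic device is a standard tool of discrete geometry, used in proving the fractional Helly theorem [8, Section 8.1]. Helly's theorem has also been applied to other covering location models [1]. Our contribution is the use of this device in trip covering. We prove the planar case in full and use no result of [4], [6] or [7].

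Two statements of [4] need repair. Theorem 2 there is phrased with level curves, which must be replaced by the boundaries used in Theorem 3. Also, the candidate set is infinite when two curves overlap. We prove Theorem 3 of [4] as stated, Theorem 2 with boundaries, and the two corollaries with a subset of the original candidates that is always finite.

Section 2 fixes the model. Section 3 contains the proof and the algorithm. Section 4 gives the example that makes the repairs necessary, and Section 5 extends the argument to networks with cycles.

## 2 Problem Formulation and Notation

The data are as follows.

- $A_1,\dots,A_n$ are points of the plane, and $\|\cdot\|$ is the Euclidean norm.
- There are $N\ge1$ O/D pairs $(i,j)$. Each has a weight $t_{ij}\ge0$ and an acceptance level $d_{ij}$ with $0\le d_{ij}<\|A_i-A_j\|$.
- $\mathcal T$ is a tree in the plane with $M$ straight edges. Each edge has a positive length, spread uniformly along it. We write $d$ for the path distance and $\alpha\in(0,1)$ for the speed factor.

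Given facilities $X_1,X_2\in\mathcal T$, a trip from $A_i$ to $A_j$ that enters at $X_k$ and leaves at $X_l$ takes time
$$h_{ij}^{kl}=\|A_i-X_k\|+\alpha\,d(X_k,X_l)+\|X_l-A_j\|.$$

**Definition 1** The pair $(i,j)$ is *covered* if $h_{ij}^{kl}\le d_{ij}$ for some $k,l\in\{1,2\}$. The total weight of the covered pairs is denoted by $F(X_1,X_2)$.

**Two-facility trip covering problem.** Maximize $F(X_1,X_2)$ over $X_1,X_2\in\mathcal T$.

A maximum exists because $F$ takes finitely many values. In a second model of [4], travelers must enter at a facility nearest to their origin and leave at one nearest to their destination. As observed there, the triangle inequality shows that the two models agree.

**Lemma 1** *If $h_{ij}^{kl}\le d_{ij}$, then $\|A_i-X_k\|<\|A_i-X_l\|$ and $\|X_l-A_j\|<\|X_k-A_j\|$. In particular $X_k\ne X_l$, and both models cover the same pairs.*

*Proof* Every point $Y$ satisfies
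$$\|A_i-X_k\|+\|X_l-A_j\|\le d_{ij}<\|A_i-A_j\|\le\|A_i-Y\|+\|Y-A_j\|.$$
Take $Y=X_l$ and then $Y=X_k$. □

## 3 The Lexicographic Covering Method for Two Facilities

Fix two edges $e_p,e_q$, possibly equal, of lengths $\ell_p,\ell_q$. Parametrize $X_1\in e_p$ and $X_2\in e_q$ affinely by $x,y\in[0,1]$, and regard $F$ as a function on $[0,1]^2$.

If the edges differ, start the parametrizations at the endpoints $u\in e_p$ and $v\in e_q$ that are closest to each other in the tree. If they coincide, use the same parametrization twice. In these two cases, respectively,
$$d(X_1,X_2)=\ell_p\,x+d(u,v)+\ell_q\,y,\qquad d(X_1,X_2)=\ell_p\,|x-y|.$$
Both expressions are convex in $(x,y)$, and so is the norm of an affine map. Hence $h_{ij}^{12}$ and $h_{ij}^{21}$ are continuous convex functions. We call
$$S_{ij}^{kl}=\{(x,y)\in[0,1]^2:\ h_{ij}^{kl}\le d_{ij}\},\qquad kl\in\{12,21\},$$
the *regions* of the pair $(i,j)$. By Lemma 1 the cases $k=l$ never cover a pair, so we have:

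**(P)** Every region is compact and convex, and a point covers a pair if and only if it lies in a region of that pair.

Boundaries $\partial K$ and interiors are always taken in $\mathbb R^2$. We say that $(x,y)$ *precedes* $(x',y')$ if $x<x'$, or if $x=x'$ and $y<y'$. A nonempty compact set $K$ has a first point in this order, denoted by $\operatorname{lex}K$.

Part (a) of the next lemma supplies a step that is asserted in the proof of Theorem 2 of [4]. Part (b) is the planar case of the lemma from [8] mentioned above, stated for boundaries.

**Lemma 2** *Let $K_1,\dots,K_r\subset\mathbb R^2$, $r\ge1$, be compact convex sets with nonempty intersection $G$.*

*(a) Either $G=K_s$ for some $s$, or $G$ meets $\partial K_s\cap\partial K_t$ for some $s\ne t$.*

*(b) The point $\operatorname{lex}G$ equals $\operatorname{lex}K_s$ for some $s$, or $\operatorname{lex}(\partial K_s\cap\partial K_t)$ for some $s\ne t$.*

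*Proof* (a) The set $\partial G$ is a point, a segment or a closed curve, so it is connected. It is the union of the closed sets $G\cap\partial K_s$. If no two of these meet, then all but one are empty, say all those with $s\ge2$. Then
$$G=K_1\cap\operatorname{int}K_2\cap\dots\cap\operatorname{int}K_r$$
is nonempty, closed, and relatively open in the connected set $K_1$. Thus $G=K_1$.

(b) Let $z=\operatorname{lex}G$. The points preceding $z$ are $z+\rho(\cos\theta,\sin\theta)$ with $\rho>0$ and $\theta\in J=(\pi/2,3\pi/2]$. Let $I_s$ be the set of $\theta\in J$ for which such a point lies in $K_s$. Since $K_s$ is convex and any two angles in $J$ differ by less than $\pi$, the set $I_s$ is an interval. No angle lies in every $I_s$, since a short step from $z$ in that direction would stay in $G$.

If some $I_s$ is empty, then $z=\operatorname{lex}K_s$. Otherwise two of the intervals, $I_s$ and $I_t$, are disjoint: take those with the most restrictive lower and upper bounds, whose intersection is that of the whole family. Hence no point of $K_s\cap K_t$ precedes $z$. Neither interval is all of $J$, because the other is nonempty, so $z$ is interior to neither $K_s$ nor $K_t$. Therefore $z=\operatorname{lex}(\partial K_s\cap\partial K_t)$. □

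Below, $S$ and $S'$ range over regions belonging to different O/D pairs. Put
$$C=\bigcup_{S,S'}(\partial S\cap\partial S').$$
Let CAND consist of $(0,0)$, the first point of every nonempty region, and the first point of every nonempty set $\partial S\cap\partial S'$.

**Theorem 1** *Consider the maximization of $F$ over $e_p\times e_q$, where the two edges may coincide.*

*(i) The set $C$ contains an optimal point, or some nonempty region consists entirely of optimal points, or all points of $[0,1]^2$ are optimal.*

*(ii) CAND contains an optimal point and has at most $2N^2+1$ elements.*

*Proof* Let $z$ be optimal. If $z$ covers no pair, then $F\equiv0$ and all points are optimal, including $(0,0)$.

Otherwise choose, for each pair covered by $z$, one region of that pair containing $z$. Let $G$ be the intersection of the chosen regions. By (P), each point of $G$ covers all pairs that $z$ covers, and so it is optimal. Now Lemma 2(a) gives (i), and Lemma 2(b) gives $\operatorname{lex}G\in\mathrm{CAND}$.

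Finally, $|\mathrm{CAND}|\le1+2N+4\binom N2=2N^2+1$. □

For distinct edges, part (i) is Theorem 3 of [4].

*Remark 1* The candidate set of [4] is $C\cup B\cup\{(0,0)\}$, where $B$ consists of one arbitrary point from each nonempty region. By (i), it contains an optimum for every choice of $B$. So Corollary 6 of [4] holds as stated whenever $C$ is finite. Part (ii) needs no such condition: it takes first points for $B$ and keeps one point of each intersection that makes up $C$.

### 3.1 The case of a straight-line segment

A segment is a tree with one edge, so Theorem 1 applies. Since $F(x,y)=F(y,x)$, we may also require $x\le y$, as in [4]. Let $S_{ij}$ be the set of points with $x\le y$ that cover $(i,j)$.

**Corollary 1** *On a segment, Theorem 1 holds with the single region $S_{ij}$ for each pair, and CAND then has at most $N(N+1)/2+1$ elements.*

*Proof* By Lemma 1, the convex set $S_{ij}^{12}$ misses the diagonal, so it lies on one side of it. The set $S_{ij}^{21}$ is its mirror image. Hence $S_{ij}$ is one of these two regions. In the proof of Theorem 1 choose $z$ with $x\le y$, so that only the regions $S_{ij}$ occur. The count becomes $1+N+\binom N2$. □

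This gives Theorem 2 and Corollary 3 of [4] in the repaired form described in the introduction.

### 3.2 The case of a tree network

Theorem 1(ii) leads to the following procedure, which needs none of the inclusion tests used in [4].

**Algorithm 1 (Lexicographic Pair Covering)**

**Input:** The tree $\mathcal T$, the factor $\alpha$, and the O/D pairs with their weights and acceptance levels.

1. Compute the distances between all vertices.
2. For every unordered pair of edges, equal or distinct, form CAND.
3. Evaluate $F$ at all candidates and keep a best one.

**Output:** Optimal facilities $X_1,X_2\in\mathcal T$.

As in [4], intersecting two boundaries counts as a constant-time operation. The same applies to finding first points (see Remark 2).

**Corollary 2** *In this cost model, Algorithm 1 solves the problem in $O(M^2N^3)$ time on a tree, and in $O(N^3)$ time on a segment.*

*Proof* Correctness is Theorem 1(ii). Step 1 takes $O(M^2)$ time, by one traversal from each vertex. There are $O(M^2N^2)$ candidates, and each is evaluated in $O(N)$ time. □

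*Remark 2* The cost model is that of a real RAM which can find the real roots of polynomials of bounded degree. Each coordinate of a candidate is the unique solution of a fixed first-order formula over the reals, with a bounded number of parameters. By Tarski's theorem [9], such a formula is equivalent to a Boolean combination of sign conditions on a fixed list of polynomials. A unique solution must be a root of one of those polynomials that does not vanish identically in the unknown. A bounded number of tests therefore finds the candidate or shows that it does not exist. This remark concerns only the running time and plays no part in Theorem 1.

## 4 A Degenerate Example

A boundary point of $S_{ij}^{kl}$ lies on the level curve $h_{ij}^{kl}=d_{ij}$ or on a side of the square. Thus Theorem 1(i) also holds with level curves if no region touches the sides. In general it does not.

*Example 1* Take the segment $[0,16]\times\{0\}$ with $\alpha=1/2$ and
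$$A_1=(0,0),\quad A_2=(2,0),\quad A_3=(14,0),\quad A_4=(16,0).$$
The O/D pairs are $(1,4)$ and $(2,3)$, both of weight 1, with $d_{14}=9$ and $d_{23}=21/2$. The other pairs $i<j$ may be added with acceptance level 0, since they are then never covered.

Let $0\le x\le y\le16$ be the positions of the facilities, and put $w=y-x$. Both trips can be covered only from left to right. We have $h_{14}^{12}=16-w/2$, so $S_{14}=\{w\ge14\}$. On this set $x\le2$ and $y\ge14$, and therefore
$$h_{23}^{12}=3w/2-12.$$
Hence the optimal value is 2, attained exactly when $14\le w\le15$.

The level curve of $(1,4)$ is $w=14$. On it $h_{23}^{12}=9\neq d_{23}$, so the two level curves are disjoint. Neither region is entirely optimal, because $(0,16)\in S_{14}$ and $(2,14)\in S_{23}$ both have value 1. With level curves, all three alternatives of Theorem 2 in [4] fail. The boundaries do meet, and their first common point $(0,14)$ is optimal.

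Now change $d_{14}$ to $17/2$. Both level curves, and both boundaries, then contain the segment $w=15$. So $C$ is infinite under either reading. Bézout's bound does not apply, because the curves share a component. The same happens on two distinct edges if a vertex is inserted at $(8,0)$. In contrast, CAND takes from this segment its first point $(0,15)$, which is optimal.

## 5 Conclusions and Extensions

The characterization of optimal solutions and the finite dominating set both follow from property (P) and Lemma 2. The branch and bound method of [4] for more than two facilities is a separate matter, which we have not addressed.

The proof never requires the regions of a pair to be disjoint, so it also applies to networks with cycles. We borrow from [6] the idea of splitting a covering set according to the route taken. The subdivision of edges used there is not needed.

**Corollary 3** *Replace the tree by any connected network with $M$ straight edges. Theorem 1 then holds with at most ten regions per O/D pair and $O(N^2)$ candidates per pair of edges. Given the distances between vertices, the problem is solvable in $O(M^2N^3)$ time in the cost model of Section 3.2.*

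*Proof* A shortest path from $X_1\in e_p$ to $X_2\in e_q$ either stays within a common edge, or leaves $e_p$ at one of its two ends and enters $e_q$ at one of its two ends. So $d(X_1,X_2)$ is the minimum of four affine functions of $(x,y)$, together with $\ell_p|x-y|$ if $e_p=e_q$.

Define one region for each of these functions and each direction of travel, by substituting the function for $d$ in $h_{ij}^{kl}\le d_{ij}$. Lemma 1 does not use the tree structure, so (P) holds. The proof of Theorem 1 and the count of evaluations in Corollary 2 apply with only the constants changed. □

## References

1. Blanco, V., Gázquez, R.: Continuous maximal covering location problems with interconnected facilities. arXiv:2005.03274 (2020)
2. Church, R.L.: The planar maximal covering location problem. Journal of Regional Science **24**, 185–201 (1984)
3. Dearing, P.M., Francis, R.L., Lowe, T.J.: Convex location problems on tree networks. Operations Research **24**, 628–642 (1976)
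4. Körner, M.-C., Mesa, J.A., Perea, F., Schöbel, A., Scholz, D.: A maximum trip covering location problem with an alternative mode of transportation on tree networks and segments. TOP **22**, 227–253 (2014). Statements and numbering are cited from the manuscript of January 31, 2012
5. Laporte, G., Mesa, J.A., Ortega, F.A., Sevillano, I.: Maximizing trip coverage in the location of a single rapid transit alignment. Annals of Operations Research **136**, 49–63 (2005)
6. López-de-los-Mozos, M.C., Mesa, J.A., Schöbel, A.: Locating two transfer points on a network with a trip covering criterion and mixed distances. arXiv:1311.4837 (2013)
7. López-de-los-Mozos, M.C., Mesa, J.A., Schöbel, A.: A general approach for the location of transfer points on a network with a trip covering criterion and mixed distances. European Journal of Operational Research **260**, 108–121 (2017)
8. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
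9. Tarski, A.: A Decision Method for Elementary Algebra and Geometry, 2nd edn. University of California Press, Berkeley (1951)
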